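# THE PRICE OF AN UNKNOWN NOISE DISTRIBUTION FOR STRONGLY CONVEX RESPONSE SURFACES WITH HETEROGENEOUS LOG-CONCAVE NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

STRONG-X is a simulation optimization method that allows the noise to be non-normal and its variance to change with the location. This paper determines the accuracy attainable with $n$ independent replications in such a setting. We take the objective to be a smooth, well-conditioned, strongly convex function of $p$ variables, and the noise to be a log-concave variable times an unknown scale function that is bounded above and below. When the noise distribution is known, we find the minimax error up to absolute constants, for every such distribution. When it is unknown and the scale function is Hölder with a given exponent $\gamma\in[0,1]$, one algorithm attains that order plus $n^{-1/(2-\gamma)}$ for all the distributions at once. This dimension-free term is unavoidable even if only two suitably chosen distributions are possible. For uniform noise, a merely continuous variance and $n\ge4p^2$, the two orders are $p^{3/2}/n$ and $p^{3/2}/n+1/\sqrt n$. Methods that see only averages of three or more replications cannot improve on $p/\sqrt n$.

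## 1 INTRODUCTION

In simulation optimization, the performance of a system is observed only through noisy experiments, and the size of the noise usually depends on the decision being tested. For instance, the waiting times of a lightly staffed service center are both longer and more variable than those of a well staffed one. A standard model for this situation is

$$\text{minimize } g(x),\quad x\in\mathbb R^p,\qquad G(x,\omega)=g(x)+\sigma_x\,\xi(\omega), \tag{1}$$

where $G$ is the stochastic response, $\sigma_x$ is an unknown scale function, and $\xi$ has distribution $F$ with mean zero and variance one.

Classical response surface methodology takes $F$ to be normal and $\sigma_x$ to be constant. Chang and Wan (2009) drop both restrictions in STRONG-X, an extension of STRONG (see Chang, Hong, and Wan 2013). They ask only that the variance be continuous and bounded above and below, and they state convergence with probability one. Their method uses sample averages and regression, and their experiments use uniform noise. Averages are very inefficient for uniform noise, so it is natural to ask how far the method can be improved without knowing $F$ or $\sigma_x$.

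For smooth strongly convex objectives and noise restricted only by its variance, the minimax error is of order $p/\sqrt n$ (Polyak and Tsybakov 1990, Shamir 2013, Akhavan et al. 2023). Later work treats higher smoothness (Zhang et al. 2026), the level of the variance (Du and Hong 2026), and unknown heterogeneous variances in kernel methods (Wang et al. 2026). These results do not describe how the error depends on the shape of $F$. That dependence has been studied for identically distributed noise, in regression (Yi and Neykov 2021) and in location estimation (Compton and Valiant 2025). The closest result is by Wang and Gao (2026). They show that, in estimating the center of a symmetric log-concave distribution, ignorance of its shape costs only a constant factor.

In this paper we show that ignorance of the shape can cost a power of $n$ in model (1), and we find the exact order of that cost. The results assume a well-conditioned strongly convex objective, independent replications, and a log-concave $F$, which need not be symmetric. A known $F$ gives an explicit rate $R_F$. An unknown $F$ adds $n^{-1/(2-\gamma)}$, where $\gamma$ is the Hölder exponent of $\sigma_x$. The variance assumption of STRONG-X corresponds to $\gamma=0$. In that case a method that does not know $F$ cannot guarantee a better order than $n^{-1/2}$, but for uniform noise it can remove the factor $p$ from this term.

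Section 2 gives the assumptions and the algorithm, and compares the algorithm with STRONG-X. Section 3 states the bounds, Section 4 evaluates them for specific distributions, and Section 5 concludes. The proofs are in the Appendix.

## 2 THE QUANTILE-PROJECTION ALGORITHM

### 2.1 Problem Definition

Let $\mathcal F$ be the set of distributions with mean zero, variance one and a log-concave density $f$. We use the following assumptions.

**Assumption 1.** The objective $g$ is twice continuously differentiable, $\frac12I\preceq\nabla^2g\preceq2I$, and $g(0)-\min g\le1$.

**Assumption 2.** Each replication at $x$ returns $g(x)+\sigma_x\xi$ with a new independent $\xi\sim F$, where $F\in\mathcal F$.

**Assumption 3.** The function $\sigma_x$ is continuous with values in $[\frac12,2]$, and $|\sigma_x-\sigma_{x'}|\le2\|x-x'\|^\gamma$ for a given $\gamma\in[0,1]$.

When $\gamma=0$, the last inequality imposes no restriction.

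A *method* chooses $n$ points sequentially, possibly at random, takes one replication at each, and returns a point $\hat x$. Its error is $E\,g(\hat x)-\min g$. For $\mathcal A\subset\mathcal F$, let $\mathcal E_n(\mathcal A)$ be the infimum over methods of the worst error over all $F\in\mathcal A$ and all $g,\sigma$ that satisfy the assumptions. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants.

**Definition 1.** Let $H=f/\{F(1-F)\}$. For $m\ge4$ and $n\ge4p$, put

$$J_\lambda(m)=E\Big[(1-\lambda\xi)^2H(\xi)^2;\ \tfrac1m\le F(\xi)\le1-\tfrac1m\Big],\qquad K_F(m)=\min_{\lambda\in\mathbb R}J_\lambda(m),$$

$$r(m)=\frac1{\sqrt{mK_F(m)}},\qquad R_F=\sqrt p\;r(n/p)=\frac{p}{\sqrt{nK_F(n/p)}}.$$

The quantity $K_F(m)$ acts as a Fisher information at sample size $m$, and it is finite even when $f$ has jumps. Minimizing over $\lambda$ discards the information that a change of scale could explain.

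### 2.2 The Algorithm

A *batch* is a set of $m$ replications at one point, sorted as $Y_{(1)}\le\dots\le Y_{(m)}$. The notation is as follows.

- The *depths* are the numbers $\kappa=2^{10},2^{11},\dots$ that do not exceed $m/4$.
- The *ranks* are $j=\kappa$ and $j=m+1-\kappa$ for each depth $\kappa$. All sums over $j$ run over these ranks.
- $\kappa_j$ is the depth of $j$, and $j'$ is the position at depth $2\kappa_j$ on the same side.
- $j_-<j_+$ are the two deepest ranks, and $B(Y)=Y_{(j_+)}-Y_{(j_-)}$.
- For a batch statistic $U$, an orthonormal basis $u_1,\dots,u_p$ and batches $Y^{i\pm}$ at $x\pm hu_i$, the central-difference gradient is $\nabla_U=\sum_i\{U(Y^{i+})-U(Y^{i-})\}u_i/(2h)$.

The quantile-projection algorithm (QP) starts at $x^0=0$. Iteration $k$ uses $x=x^k$ and $m=m_k=\lceil4096\cdot1.1^k\rceil$.

**Step 1 (pilot).** At $x$, take a batch $Y^0$ and $pm$ further replications with average $\bar Y$. Put $\hat v_j=(Y^0_{(j')}-Y^0_{(j)})^2/\kappa_j$. Choose weights $a$ to

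$$\text{minimize }\sum_ja_j^2\hat v_j\quad\text{subject to}\quad\sum_ja_j=1,\qquad\sum_ja_jY^0_{(j)}=\bar Y. \tag{2}$$

Define $A(Y)=\sum_ja_jY_{(j)}$, $\ \hat r=(\sum_ja_j^2\hat v_j)^{1/2}+1/m$, and $h^2=\sqrt p\,\hat r$.

**Step 2 (design).** Draw a uniformly random orthonormal basis and take a batch at each point $x\pm hu_i$. Compute $\nabla_A$, $\nabla_B$ and $w=\nabla_B/\|\nabla_B\|$.

**Step 3 (remaining direction).** Take another batch $Y^1$ at $x$, and put

$$\hat t=\frac{A(Y^1)-\bar Y}{B(Y^0)},\qquad T=A-\hat tB,\qquad \ell^2=h^2+(pm)^{-1/(2-\gamma)}.$$

Take batches $Y^\pm$ at $x\pm\ell w$, and put $d=\{T(Y^+)-T(Y^-)\}/(2\ell)$.

**Step 4 (move).** Set $\widehat\nabla=(I-ww^T)\nabla_A+dw$ and $x^{k+1}=x^k-\widehat\nabla/2$.

An iteration uses $(3p+4)m$ replications. With budget $n$, QP returns the last iterate that it can compute.

### 2.3 Comparison of STRONG-X and QP

Both algorithms estimate a local slope from a designed experiment, and QP borrows its geometric sample size schedule from STRONG-X. QP needs no ratio test because a curvature bound is known.

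The first main difference is that QP replaces averages by weighted order statistics. Such estimators of location and scale go back to Lloyd (1952), and weights obtained from dyadic quantile gaps are used by Wang and Gao (2026).

The second difference is the projection. The mean of $A$ is $g(x)+\alpha\sigma_x$ for an unknown number $\alpha$. This bias would cancel in differences if the variance were constant, but here it enters all $p$ of them. However, the mean of $B$ is proportional to $\sigma_x$, so the bias of $\nabla_A$ lies along one observable direction. The corresponding fact about regression quantiles underlies the tests of Koenker and Bassett (1982). QP discards that direction and estimates it separately. It therefore pays for the unknown distribution in one direction instead of $p$.

## 3 THEORETICAL PERFORMANCE

In all three theorems, $p\ge1$, $n\ge4p$ and $\gamma\in[0,1]$ are arbitrary. Assumptions 1–3 hold except where a change is stated.

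**Theorem 1 (known distribution).** For every $F\in\mathcal F$,

$$\mathcal E_n(\{F\})\asymp\min\{1,R_F\}.$$

**Theorem 2 (unknown distribution).**

(a) For every $F\in\mathcal F$, the error of QP is at most $C\{R_F+n^{-1/(2-\gamma)}\}$.

(b) For every $F\in\mathcal F$ there is an $F'\in\mathcal F$, depending only on $F$ and $n$, such that $R_{F'}\le CR_F$ and

$$\mathcal E_n(\{F,F'\})\asymp\min\{1,\ R_F+n^{-1/(2-\gamma)}\}.$$

For the next statement, let $F_t$ be the distribution with density proportional to $e^{ty}f(y)$, standardized to mean zero and variance one. It belongs to $\mathcal F$ for $|t|\le t_0$, where $t_0$ is an absolute constant. The distribution $F'$ above is $F_t$ with $t\asymp n^{-1/2}$.

**Theorem 3 (settings with little or no gain).** Fix a known $F\in\mathcal F$.

(a) Suppose that the distribution of $\xi$ at $x$ is $F_{t(x)}$, where $t(\cdot)$ is unknown and continuous and $|t(x)|\le\min\{t_0,p/\sqrt n\}$. Then the minimax error is of order $\min\{1,p/\sqrt n\}$.

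(b) Suppose that $\sigma_x\equiv1$ and that a method sees only averages, each taken over at least three new replications at one point. Then its worst error is at least $c\min\{1,p/\sqrt n\}$. If averages of two are also allowed, its worst error is at least $c\min\{1,p/\sqrt{n\log(n/p)}\}$.

Theorems 1 and 2 show that each of $F$ and $F'$ permits an error $O(R_F)$ when it is known, while uncertainty between them adds $n^{-1/(2-\gamma)}$. QP pays no more than this for uncertainty about the whole class $\mathcal F$. Since $R_F\ge cp^{3/2}/n$ by Lemma 1 below, the added term does not change the order when $\sigma_x$ is Lipschitz.

Theorem 3(a) shows that the gain over $p/\sqrt n$ is lost if the shape of the noise can vary slightly with $x$. Theorem 3(b) covers every implementation of STRONG-X that fits its metamodels by ordinary least squares and draws at least two new replications on each visit to a point.

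QP also keeps the convergence property of STRONG-X. If Assumption 1 is weakened to $g\in C^2$ bounded below with $\|\nabla^2g\|\le2$, then $\nabla g(x^k)\to0$ with probability one (Section A.3).

## 4 EVALUATION FOR SPECIFIC DISTRIBUTIONS

Consider a standardized beta distribution with parameters $\nu_-,\nu_+\ge1$, and let $\nu=\max(\nu_-,\nu_+)$. Constants in this section may depend on these parameters.

At tail probability $u$ near the endpoint with parameter $\nu_\pm$, we have $H\asymp u^{-1/\nu_\pm}$. That side of the distribution therefore contributes a term of order $\int_{1/m}^{1/2}u^{-2/\nu_\pm}du$ to $J_0(m)$. Placing $1/\lambda$ at one endpoint makes its contribution to $J_\lambda$ bounded. On the other hand, every $\lambda$ has $1-\lambda y\ge1$ on one side of zero. Hence $K_F(m)$ is of order $m^{2/\nu-1}$, $\log m$ or $1$, according as $\nu<2$, $\nu=2$ or $\nu>2$.

Thus the less sharp of the two endpoints determines the rate. For the centered exponential distribution, the choice $\lambda=-1$ shows that $K_F$ is bounded, despite the jump in the density. For the normal distribution, $\lambda=0$ shows the same. Table 1 collects the results.

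**Table 1:** Order of the optimal error for $n\ge4p^2$

| Noise | Known shape (Theorem 1) | Unknown shape (Theorem 2) | Varying shape (Theorem 3(a)) |
|---|---|---|---|
| Uniform | $p^{3/2}/n$ | $p^{3/2}/n+n^{-1/(2-\gamma)}$ | $p/\sqrt n$ |
| Beta, $\nu<2$ | $\sqrt p\,(p/n)^{1/\nu}$ | $\sqrt p\,(p/n)^{1/\nu}+n^{-1/(2-\gamma)}$ | $p/\sqrt n$ |
| Normal, exponential | $p/\sqrt n$ | $p/\sqrt n$ | $p/\sqrt n$ |

For beta noise and fixed $p$, an unknown shape changes the exponent of $n$ exactly when $\gamma+\nu<2$. For uniform noise and $\gamma=0$, it does not change the order until $n$ is about $p^3$. Beyond that budget the error is of order $1/\sqrt n$, which is smaller by a factor $p$ than the best error available from averages of three or more replications.

## 5 CONCLUDING REMARKS

For well-conditioned strongly convex objectives with log-concave noise, we have found how far the averaging used in STRONG-X can be improved under heterogeneous variance. An unknown noise distribution and a rough variance function together create an error term that no method avoids, and this term does not grow with the dimension.

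The constants of QP were chosen to simplify the proofs, and we have not tested it numerically. Our results do not cover common random numbers, adaptation to $\gamma$, the dependence on the condition number, or noise that is not log-concave.

## A APPENDIX: PROOFS

### A.1 The Quantile Function

Put

$$u(s)=\frac1{1+e^{-s}},\qquad y(s)=F^{-1}(u(s)),\qquad D(s)=y'(s)=\frac1{H(y(s))},\qquad \rho_\lambda(s)=|\lambda|+\frac{|1-\lambda y(s)|}{D(s)}.$$

Then $\xi$ has the distribution of $y(X)$, where $X$ is standard logistic. Derivatives below are understood almost everywhere.

**Lemma 1.** Let $F\in\mathcal F$ and $4\le m\le m'$.

(a) The functions $\log D$ and $\log\rho_\lambda$ are 1-Lipschitz. Moreover $D(0)\ge c$, $D\le C$, $|y(s)|\le C(1+|s|)$, $f\le C$, and $|(\log f)'|\le H$.

(b) $J_\lambda(m)\asymp\int_{|s|\le\log m}\rho_\lambda(s)^2e^{-|s|}ds\ge c(1+\lambda^2)$, and $\rho_\lambda(s)^2\le CmJ_\lambda(m)$ for $|s|\le\log m$.

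(c) $c/m\le r(m)\le C/\sqrt m$ and $r(m')\le r(m)\le C(m'/m)\,r(m')$.

(d) The minimizer of $J_\lambda(m)$ satisfies $|\lambda|\le C$.

*Proof.* (a) The function $L(u)=f(F^{-1}(u))$ is positive and concave, because $L'=(\log f)'\circ F^{-1}$ (see Bobkov 1996). Therefore

$$-\frac{L(u)}{1-u}\le L'(u)\le\frac{L(u)}u,\qquad 2\min(u,1-u)L(\tfrac12)\le L(u)\le2L(\tfrac12). \tag{3}$$

The first pair of inequalities gives $|(\log f)'|\le H$. Since $D=u(1-u)/L$, it also gives $(\log D)'\in[-u,1-u]$. The function $\varrho=(1-\lambda y)/D$ satisfies $\varrho'=-\lambda-\varrho(\log D)'$, so $|\rho_\lambda'|\le\rho_\lambda$.

The second pair gives $D\le2D(0)$ and $f\le1/(2D(0))$. From $1=\operatorname{Var}y(X)\le4D(0)^2EX^2$ we get $D(0)\ge c$. Chebyshev's inequality gives $|y|\le C$ on $[-1,1]$, and the Lipschitz property then gives $D(0)\le C$. The remaining claims follow.

(b) We have $J_\lambda(m)=\int_{|s|\le\log(m-1)}\varrho^2u(1-u)\,ds$ and $u(1-u)\asymp e^{-|s|}$. On $[-1,1]$ we have $D\asymp1$ and $|y|\le C$, so this interval contributes an amount of order $1+\lambda^2$. We may therefore replace $\varrho^2$ by $\rho_\lambda^2$. The logarithm of $\rho_\lambda^2e^{-|s|}$ is 2-Lipschitz. This allows the range to be extended to $|s|\le\log m$, and it bounds the integrand by a constant times the integral.

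(c) When $|s|$ increases by $z$, the integrand in (b) grows by a factor of at most $e^z$. Hence $J_\lambda(m)\le J_\lambda(m')\le C(m'/m)J_\lambda(m)$. Minimize over $\lambda$ and use $K_F(4)\asymp1$.

(d) Let $\pi$ be the measure $H^2dF$ restricted to $1/m\le F\le1-1/m$. The minimizer is $\int y\,d\pi/\int y^2d\pi$, and $\int y^2d\pi\ge c$ by (b). Since $f\le C$, we have $E\xi_+=E\xi_-\ge c$. The Cauchy–Schwarz inequality then gives $c\le F(0)\le1-c$. Thus $H\le C$ on a fixed interval around zero, and $\int|y|\,d\pi\le C+C\int y^2d\pi$. ∎

By (a), $Ee^{c|\xi|}\le C$. Hence $\Lambda(t)=\log Ee^{t\xi}$ satisfies, for an absolute constant $t_0>0$,

$$\Lambda(0)=\Lambda'(0)=0,\qquad\Lambda''(0)=1,\qquad|\Lambda'''(t)|\le C\ \text{ for }|t|\le t_0. \tag{4}$$

### A.2 Order Statistics

Let $m\ge4096$, and let $\xi_{(j)}$ be the order statistics of $m$ independent draws from $F$. Put

$$s_j=\log\frac j{m+1-j},\quad y_j=y(s_j),\quad e_j=E\xi_{(j)},\quad v_j=\frac{D(s_j)^2}{\kappa_j},\quad\|a\|_v^2=\sum_ja_j^2v_j.$$

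Let $b$ be the weight vector of $B$, and let $\beta=e_{j_+}-e_{j_-}$. Finally, put $M_j=|\xi_{(j')}-\xi_{(j)}|/D(s_j)$ and $M=\max_j\max(M_j,1/M_j)$.

**Lemma 2.**

(a) $E|\xi_{(j)}-y_j|^{32}\le Cv_j^{16}$ and $EM^{32}\le C$.

(b) $\operatorname{Var}\sum_ja_j\xi_{(j)}\le C\|a\|_v^2$ for every fixed $a$.

(c) $\|b\|_v\le C/\sqrt m$, $\ \xi_{(j_+)}-\xi_{(j_-)}\ge c/M$, and $\beta\ge c$.

(d) $S_\lambda:=\sum_j(1-\lambda y_j)^2/v_j\asymp mJ_\lambda(m)$. There are weights $a^*$ with $\sum_j a_j^*=1$, $\sum_j a^*_jy_j=0$ and $\|a^*\|_v\le Cr(m)$.

*Proof.* (a) Write $\xi_{(j)}=y(s_j+Z_j)$. Then $Z_j$ is distributed as $\log(\Gamma_j/j)-\log(\Gamma'_{m+1-j}/(m+1-j))$, with independent gamma variables of the indicated shapes. Chernoff's bound gives

$$P(|Z_j|>z)\le4\exp\{-\kappa_j\min(z,z^2)/3\}.$$

As $\kappa_j\ge1024$, we obtain $Ee^{256|Z_j|}\le C$ and $E|Z_j|^{64}\le C\kappa_j^{-32}$. The same bounds hold for $Z_{j'}$. The first claim now follows from $|\xi_{(j)}-y_j|\le D(s_j)|Z_j|e^{|Z_j|}$.

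For a lower rank $j$, the difference $(s_{j'}+Z_{j'})-(s_j+Z_j)$ is at least $V_j=1-F(\xi_{(j)})/F(\xi_{(j')})$, which is Beta$(\kappa_j,\kappa_j)$. Upper ranks are treated symmetrically. Since $|s_{j'}-s_j|\le\log3$, Lemma 1(a) gives

$$cV_je^{-|Z_j|-|Z_{j'}|}\le M_j\le Ce^{2|Z_j|+2|Z_{j'}|}.$$

Also $EV_j^{-192}\le C$, so $\max(M_j,1/M_j)$ has a bounded 64th moment by Hölder's inequality. This maximum is at most $C$ when $|Z_j|,|Z_{j'}|\le1$ and $V_j\ge1/4$, and that event fails with probability at most $C/\kappa_j$. By Cauchy–Schwarz, $EM^{32}\le C+C\sum_j\kappa_j^{-1/2}\le C$.

(b) Székely and Móri (1985) proved that, in an i.i.d. sample of size $m$, order statistics of ranks $i<j$ with finite variances have correlation at most

$$\Big\{\frac{i(m+1-j)}{j(m+1-i)}\Big\}^{1/2}=e^{-(s_j-s_i)/2}.$$

The correlation is nonnegative, because both are increasing functions of independent variables. Our points $s_j$ are at least $\log2$ apart, so the correlation matrix has bounded row sums. Finally, $\operatorname{Var}\xi_{(j)}\le Cv_j$ by (a).

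(c) We have $\kappa_{j_\pm}>m/8$, $D(s_{j_\pm})\asymp1$ and $j_-<j_-'<j_+$. This gives the first two claims. The third follows from $E(1/M)\ge1/EM$.

(d) We have $\kappa_j\asymp me^{-|s_j|}$. The points $s_j$ are separated, and every point of $[-\log m,\log m]$ is within distance $C$ of one of them. By Lemma 1, $\sum_j\kappa_j\rho_\lambda(s_j)^2\asymp mJ_\lambda(m)$. This sum is of order $S_\lambda+m\lambda^2$. The terms $j_\pm$ alone give $S_\lambda\ge cm\lambda^2$, since $y_{j_+}-y_{j_-}\ge c$. This proves the first claim.

Let $\lambda$ minimize $S_\lambda$, and put $a_j^*=(1-\lambda y_j)/(v_jS_\lambda)$. The first-order condition gives $\sum_j a^*_jy_j=0$. It follows that $\sum_j a_j^*=1$ and $\|a^*\|_v^2=1/S_\lambda\asymp r(m)^2$. ∎

### A.3 Upper Bounds

The next lemma combines random orthogonal directions (see Kozak et al. 2023) with the Poincaré argument of Akhavan et al. (2023).

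**Lemma 3.** Let $\|\nabla^2g\|\le2$. Suppose that a batch statistic $U$ has mean $g(x')$ and variance at most $\bar v$ at every point $x'$. With a uniformly random orthonormal basis,

$$E\|\nabla_U-\nabla g(x)\|^2\le8h^2+p\bar v/h^2.$$

*Proof.* The function $\eta(u)=\{g(x+hu)-g(x-hu)\}/(2h)-u^T\nabla g(x)$ is odd and $2h$-Lipschitz on the unit ball. For $p\ge2$, the Poincaré inequality on the unit sphere, $\operatorname{Var}\eta\le E\|\nabla\eta\|^2/(p-1)$, gives $\sum_iE\eta(u_i)^2\le8h^2$. For $p=1$ this bound is immediate. The noise adds at most $p\bar v/(2h^2)$. ∎

**Lemma 4.** Let $\|\nabla^2g\|\le2$, and let Assumptions 2 and 3 hold. At any point $x$, one iteration of QP satisfies

$$E\|\widehat\nabla-\nabla g(x)\|^2\le C\phi(m),\qquad\text{where }\ \phi(m)=\sqrt p\,r(m)+(pm)^{-1/(2-\gamma)}.$$

*Proof.* Write $r=r(m)$. We use $c/m\le r\le C/\sqrt m$ repeatedly. Let $\xi^0_{(j)}$, $\xi^1_{(j)}$ and $\bar\xi$ be the standardized noises in $Y^0_{(j)}$, $Y^1_{(j)}$ and $\bar Y$. Put

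$$\chi^2=\sum_j\frac{(\xi^0_{(j)}-y_j)^2+(\xi^0_{(j)}-e_j)^2}{v_j},\qquad W=M+m^{-1/4}\chi+\sqrt{pm}\,|\bar\xi|\ \ge1,$$

where $M$ is computed from $\xi^0$. There are $O(\log m)$ ranks, so Lemma 2(a) and Rosenthal's inequality give $EW^{32}\le C$.

Since $\hat v_j=\sigma_x^2M_j^2v_j$, the norms defined by $\hat v$ and by $v$ differ by a factor of at most $2W$. Let $\hat\beta=\xi^0_{(j_+)}-\xi^0_{(j_-)}$. By Lemma 2(c),

$$\hat\beta\ge c/W,\qquad|\hat\beta-\beta|\le\|b\|_v\,\chi\le CWm^{-1/4}. \tag{5}$$

*The weights.* The constraints in (2) are $\sum_j a_j=1$ and $\sum_j a_j\xi^0_{(j)}=\bar\xi$. They are satisfied by $a^*-t_1b$, where

$$t_1=\Big\{\sum_j a_j^*(\xi^0_{(j)}-y_j)-\bar\xi\Big\}\Big/\hat\beta,\qquad |t_1|\le CW^2(rm^{1/4}+m^{-1/2}).$$

Thus $\|a^*-t_1b\|_v\le CW^2r$. By the optimality of $a$,

$$\hat r\le CW^3r,\qquad\|a\|_v\le2W\hat r\le CW^4r. \tag{6}$$

Put $\alpha=\sum_j a_je_j$. The second constraint and Cauchy–Schwarz give

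$$|\alpha-\bar\xi|+\Big|\sum_ja_jy_j-\bar\xi\Big|\le2\|a\|_v\,\chi\le CW^5rm^{1/4}. \tag{7}$$

*The radius.* Let $\lambda$ minimize $J_\lambda(m)$. By Lemma 2(d),

$$\Big|1-\lambda\sum_ja_jy_j\Big|\le\|a\|_vS_\lambda^{1/2}\le CW\hat r/r.$$

If the left side is at least $1/2$, then $r\le CW\hat r$. Otherwise Lemma 1(d) and (7) imply $m^{1/4}\le CW^5$. In that case $r\le C\sqrt m/m\le CW^{10}\hat r$, because $\hat r\ge1/m$. In both cases,

$$cW^{-10}\sqrt p\,r\le h^2\le CW^3\sqrt p\,r. \tag{8}$$

*The component orthogonal to $w$.* Condition on Step 1. The statistic $U=A-(\alpha/\beta)B$ has mean exactly $g(x')$ at every point $x'$. By Lemma 2, (6) and (7), its variance is at most $CW^{10}r^2$. The algorithm cannot compute $U$, but $(I-ww^T)\nabla_B=0$, so

$$(I-ww^T)\nabla_A=(I-ww^T)\nabla_U.$$

By Lemma 3 and (8), the conditional mean squared error of this component is at most $CW^{20}\sqrt p\,r$.

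*The component along $w$.* Put $\zeta=\sum_j a_j(\xi^1_{(j)}-e_j)$. Given Steps 1 and 2, we have $E\zeta^2\le CW^8r^2$. Moreover,

$$\hat t=(\alpha-\bar\xi+\zeta)/\hat\beta,\qquad\text{so}\qquad|\hat t|\le CW^6rm^{1/4}+CW|\zeta|.$$

Given $Y^1$ as well, the mean of $T$ at $x'$ is $g(x')+(\alpha-\hat t\beta)\sigma_{x'}$, and

$$\alpha-\hat t\beta=\bar\xi-\zeta+\hat t(\hat\beta-\beta).$$

By (5), this coefficient differs from $\bar\xi$ by at most $CW^7r+CW^2|\zeta|$. The standard deviation of $T$ is at most $C(\|a\|_v+|\hat t|/\sqrt m)$, which obeys the same bound. Hence, given Steps 1 and 2, the second moment of $T-g(x')-\bar\xi\sigma_{x'}$ is at most $CW^{14}r^2$. Taylor's theorem and Assumption 3 now give

$$E\big[(d-w^T\nabla g(x))^2\mid\text{Steps 1, 2}\big]\le C\big(\ell^2+W^{14}r^2/\ell^2+\bar\xi^{\,2}\ell^{2\gamma-2}\big).$$

Put $\delta^2=(pm)^{-1/(2-\gamma)}$, so that $\ell^2=h^2+\delta^2$. Then

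$$\bar\xi^{\,2}\ell^{2\gamma-2}\le W^2(pm)^{-1}\delta^{2\gamma-2}=W^2\delta^2.$$

With (8), the conditional mean squared error along $w$ is at most $CW^{24}\phi(m)$. Adding the two components and taking expectations completes the proof. ∎

**Proof of Theorem 2(a).** Since $\nabla^2g\preceq2I$,

$$g(x^{k+1})\le g(x^k)-\tfrac14\|\nabla g(x^k)\|^2+\tfrac14\|\widehat\nabla-\nabla g(x^k)\|^2. \tag{9}$$

Strong convexity gives $\|\nabla g\|^2\ge g-\min g$. Thus $\Delta_k=Eg(x^k)-\min g$ satisfies $\Delta_{k+1}\le\frac34\Delta_k+C\phi(m_k)$, with $\Delta_0\le1$.

By Lemma 1(c), $\phi(m_i)\le C\,1.1^{k-i}\phi(m_k)$ for $i\le k$, and $(3/4)^k\le C/m_k\le C\phi(m_k)$. Since $1.1\cdot\frac34<1$, we obtain $\Delta_k\le C\phi(m_k)$. The returned iterate has $m_k\ge cn/p$, so its error is at most $C\phi(n/p)=C\{R_F+n^{-1/(2-\gamma)}\}$. ∎

Without convexity, but with $g$ bounded below and $\|\nabla^2g\|\le2$, summing (9) gives $\sum_kE\|\nabla g(x^k)\|^2<\infty$, because $\sum_k\phi(m_k)<\infty$. This proves the almost sure convergence stated in Section 3.

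**Upper bounds in Theorems 1 and 3(a).** When $F$ is known, put

$$U=\sum_j a_j^*Y_{(j)}-(\alpha^*/\beta)B,\qquad\alpha^*=\sum_j a_j^*(e_j-y_j).$$

This statistic has mean $g(x')$ at every $x'$. Lemma 2 gives $|\alpha^*|\le Cr(m)\sqrt{\log m}$, and hence $\operatorname{Var}U\le Cr(m)^2$. Use $\widehat\nabla=\nabla_U$ with $h^2=\sqrt p\,r(m)$. Lemma 3 and the recursion above give an error of at most $CR_F$.

For Theorem 3(a), use the batch average as $U$, with $h^2=\sqrt{p/m}$. In both settings, returning the origin gives an error of at most one. ∎

### A.4 Lower Bounds

Write KL for the Kullback–Leibler divergence. A shift of $F$ can have infinite divergence from $F$, so we compare it with a density that has exponential tails.

**Lemma 5.** Let $F\in\mathcal F$, $m\ge4$, $\lambda\in\mathbb R$ and $J=J_\lambda(m)$. There is a density $q$ such that, whenever $|\lambda t|\le1/4$,

$$\mathrm{KL}\big(\text{law of }\xi+t(1-\lambda\xi)\ \big\|\ q\big)\le\frac Cm\exp\big(C|t|\sqrt{mJ}\big).$$

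*Proof.* Let $y_-$ and $y_+$ be the quantiles of $F$ at $1/m$ and $1-1/m$. Put $q=f$ between them. Beyond $y_\pm$, put $q(y)=f(y_\pm)e^{-z}$, where $z=mf(y_\pm)|y-y_\pm|$. Each tail has mass $1/m$, and $q$ is log-concave by (3).

We first show that $f\le6q$. In either tail, $\bar f(z)=f(y)/f(y_\pm)$ is a log-concave density on $z\ge0$ with $\bar f(0)=1$. By (3), $\bar f\le2$ and its hazard rate is nondecreasing, so $\int_z^\infty\bar f\le e^{-z}$. For $z>1$, log-concavity gives

$$\min\{1,\bar f(z)\}\le\int_{z-1}^z\bar f\le e^{1-z}.$$

Thus $\bar f(z)\le6e^{-z}$ for all $z\ge0$.

Put $q_t(y)=(1-\lambda t)\,q(y+t(1-\lambda y))$ and $\psi_t=\log(q_t/q)$. By a change of variables, the divergence in the statement equals

$$\mathrm{KL}(f\|q_t)=\mathrm{KL}(f\|q)+\mathrm{KL}(q\|q_t)+\int(q-f)\psi_t.$$

The difference $q-f$ vanishes between $y_-$ and $y_+$, and $|q-f|\le5q$ elsewhere. Also $|\psi|\le1+(e^\psi-1-\psi)$ for every real $\psi$, and $\int q(e^{\psi_t}-1-\psi_t)=\mathrm{KL}(q\|q_t)$. Therefore

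$$\mathrm{KL}(f\|q_t)\le14/m+6\,\mathrm{KL}(q\|q_t). \tag{10}$$

The function $\psi_t(y)$ is concave in $t$ and vanishes at $t=0$. Hence $\psi_t\le t\dot\psi$, where $\dot\psi=-\lambda+(1-\lambda y)(\log q)'$.

Adding the reverse divergence gives $\mathrm{KL}(q\|q_t)\le\int(q_t-q)\psi_t$. The part of this integral over $\{\psi_t>0\}$ is at most $\int q\,(t\dot\psi)^2e^{|t\dot\psi|}$. The substitution $y\mapsto y+t(1-\lambda y)$ turns the part over $\{\psi_t<0\}$ into the corresponding positive part for $t'=-t/(1-\lambda t)$. Here $|t'|\le4|t|/3$ and $|\lambda t'|\le1/3$.

Between $y_-$ and $y_+$, Lemma 1 gives $|\dot\psi|\le\rho_\lambda\le C\sqrt{mJ}$ and $\int q\dot\psi^2\le CJ$. In either tail, $q\,dy=e^{-z}dz/m$ and $mf(y_\pm)\le H(y_\pm)$, so $|\dot\psi|\le C\sqrt{mJ}+|\lambda|z$. The exponential factor is integrable there because $|\lambda t|$ and $|\lambda t'|$ are at most $1/3$. Using $\lambda^2\le CJ$, we obtain

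$$\mathrm{KL}(q\|q_t)\le Ct^2J\exp\big(C|t|\sqrt{mJ}\big).$$

Since $t^2J=(t\sqrt{mJ})^2/m$, the lemma follows from (10). ∎

**Lemma 6.** Let $P_s$, $|s|\le s_0$, be distributions on $\mathbb R$ with means $\Phi(s)$. Assume that, for some $C_1$ and $\tau>0$:

(i) $\Phi\in C^2$, $\Phi'(0)=1$ and $|\Phi''|\le C_1$;

(ii) at each point, the density of $P_s$ is log-concave in $s$;

(iii) for each $\bar s$ there is a distribution $Q_{\bar s}$ with $\mathrm{KL}(P_s\|Q_{\bar s})\le C_1(p/n)e^{|s-\bar s|/\tau}$ for all $s$.

For a sufficiently small $c_1>0$, define $\delta$ by $p\delta^2=c_1\min\{1,\sqrt p\,\tau\}$, and put

$$s_\theta(x)=\frac{\delta^2}8\sum_{i=1}^p\theta_i\sin(x_i/\delta),\qquad\theta\in[-1,1]^p.$$

Let the response at $x$ be $\|x\|^2/2$ plus an independent draw from $P_{s_\theta(x)}$. Then its mean $g_\theta$ satisfies Assumption 1, and every method has an error of at least $c'p\delta^2$ for some $\theta$. The constant $c'>0$ and the required bound on $c_1$ depend only on $s_0$ and $C_1$.

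*Proof.* We have $|s_\theta|\le c_1$, $\|\nabla s_\theta\|^2\le c_1$ and $\|\nabla^2s_\theta\|\le1/8$. For small $c_1$, it follows that $\Phi'(s_\theta)\in[\frac12,2]$ and $\|\nabla^2(\Phi\circ s_\theta)\|\le\frac14+C_1c_1\le\frac12$. Also $g_\theta(0)-\min g_\theta\le\|\nabla g_\theta(0)\|^2\le1$. So Assumption 1 holds.

The minimizer $x^\theta$ solves $x=-\Phi'(s_\theta)\nabla s_\theta$, so its coordinates lie in $[-\delta/4,\delta/4]$. At the point $x^{\theta'}$,

$$\nabla g_\theta=\Phi'(s_\theta)\nabla s_{\theta-\theta'}+\{\Phi'(s_\theta)-\Phi'(s_{\theta'})\}\nabla s_{\theta'}.$$

The first term has norm at least $\delta\|\theta-\theta'\|/17$. The second has norm at most $C_1c_1\delta\|\theta-\theta'\|$. Since $\nabla g_\theta$ is 2-Lipschitz, a small $c_1$ gives

$$\|x^\theta-x^{\theta'}\|\ge\delta\|\theta-\theta'\|/40. \tag{11}$$

Give $\theta$ the standard normal distribution conditioned on $[-1,1]^p$, and fix the internal randomness of the method. We use the following result of Brascamp and Lieb (1976): if a density is $e^{-\|\theta\|^2/2}$ times a log-concave function, then $\operatorname{Var}(z^T\theta)\le\|z\|^2$ for every vector $z$. By (ii), every posterior density of $\theta$ has this form, and so do its exponential tilts.

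Given the past, the next point $x$ is fixed, and $s_\theta(x)=z^T\theta$ with $\|z\|\le\sqrt p\,\delta^2\le\tau$. The posterior cumulant generating function of $s_\theta(x)$ therefore has second derivative at most $\tau^2$. If $\bar s$ is the posterior mean, this gives $Ee^{|s_\theta(x)-\bar s|/\tau}\le2\sqrt e$.

Mutual information is at most the average divergence from any fixed distribution. By (iii), the next observation carries conditional information at most $2\sqrt e\,C_1p/n$ about $\theta$. By the chain rule, all $n$ observations carry at most $4C_1p$.

The prior density is below one, so its differential entropy is nonnegative. The normal maximum-entropy bound then gives, for every estimator $\hat\theta$,

$$-4C_1p\le\frac p2\log\Big(\frac{2\pi e}p\,E\|\hat\theta-\theta\|^2\Big).$$

Thus $E\|\hat\theta-\theta\|^2$ is at least a constant times $p$. Choose $\hat\theta$ so that $x^{\hat\theta}$ is nearest to $\hat x$. Then

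$$g_\theta(\hat x)-\min g_\theta\ge\tfrac14\|\hat x-x^\theta\|^2\ge\tfrac1{16}\|x^{\hat\theta}-x^\theta\|^2,$$

and (11) completes the proof. ∎

**Lower bound in Theorem 1.** Put $m=n/p$, and let $\lambda$ minimize $J_\lambda(m)$, so that $|\lambda|\le C$. For $|s|$ below a small absolute constant, let $P_s$ be the distribution of

$$Y=\frac{\xi+s}{1+\lambda s}.$$

Its mean $s/(1+\lambda s)$ satisfies (i), and its density $(1+\lambda s)f((1+\lambda s)y-s)$ satisfies (ii). Furthermore,

$$(1+\lambda\bar s)Y-\bar s=\xi+t(1-\lambda\xi),\qquad t=\frac{s-\bar s}{1+\lambda s}.$$

Lemma 5 therefore gives (iii) with $\tau=c\,r(m)$.

The responses in Lemma 6 have the form (1) with $\sigma_x=1/(1+\lambda s_\theta(x))$. For small $c_1$, this function is 1-Lipschitz with values in $[\frac12,2]$, so Assumption 3 holds for every $\gamma$. The worst error is thus at least $c\min\{1,\sqrt p\,r(m)\}=c\min\{1,R_F\}$. ∎

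**Proof of Theorem 2(b).** Let $t=c_2/\sqrt n$ for a small absolute constant $c_2$. Put

$$\tilde f(y)=e^{ty-\Lambda(t)}f(y),\qquad\mu=\Lambda'(t),\qquad\varsigma=\Lambda''(t)^{1/2},\qquad F'=F_t.$$

By (4), $\mu\asymp t$ and $\varsigma\in[0.9,1.1]$.

*Comparison of the rates.* Let $m=n/p$. Between the quantiles of $F$ at $m^{-2}$ and $1-m^{-2}$, Lemma 1(a) gives $|y|\le C\log m$. Since $t\le m^{-1/2}$, we have $\tilde f\asymp f$ there. Outside that interval, $\tilde f$ has mass at most $C/m$, by Cauchy–Schwarz.

Consequently, on the set $\{1/m\le F\le1-1/m\}$, the density and both tail probabilities of $\tilde f$ are comparable to those of $f$. This set also lies between the quantiles of $\tilde f$ at $1/m'$ and $1-1/m'$, where $m'=Cm$.

Let $\lambda$ attain $K_{F'}(m')$. Undoing the standardization replaces $1-\lambda y$ by

$$1-\frac{\lambda(y-\mu)}\varsigma=\Big(1+\frac{\lambda\mu}\varsigma\Big)\Big(1-\frac{\lambda y}{\varsigma+\lambda\mu}\Big).$$

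By Lemma 1(d), the first factor is at least $1/2$ when $c_2$ is small. Hence $K_{F'}(m')\ge cK_F(m)$, and Lemma 1(c) gives $R_{F'}\le CR_F$. The upper bound now follows from part (a), or from returning the origin.

*Two problems that cannot be distinguished.* Put

$$\delta=\mu^{1/(2-\gamma)},\qquad\sigma_x=1+\tfrac14\delta^\gamma\sin(x_1/\delta).$$

Both $\sigma_x$ and $\varsigma\sigma_x$ satisfy Assumption 3. Consider the response $\|x\|^2/2+\sigma_x\eta$, where $\eta$ has density $f$ in the first problem and $\tilde f$ in the second.

The first problem has objective $g_0(x)=\|x\|^2/2$, scale $\sigma_x$ and distribution $F$. The second has scale $\varsigma\sigma_x$, distribution $F'$ and objective

$$g_1(x)=g_0(x)+\mu\sigma_x=g_0(x)+\mu+\tfrac14\delta^2\sin(x_1/\delta).$$

Both objectives satisfy Assumption 1. Their minimizers are at least $\delta/8$ apart, because $\|\nabla g_1(0)\|=\delta/4$.

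Whatever points a method chooses, the divergence between the two distributions of its observations is $n\Lambda(t)\le Cc_2^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. So, in one of the problems, $\hat x$ is at distance at least $\delta/16$ from the minimizer with probability at least $1/4$. The error in that problem is at least $c\delta^2\ge cn^{-1/(2-\gamma)}$. Together with the lower bound in Theorem 1, this proves the claim. ∎

**Lower bounds in Theorem 3.** For part (a), apply Lemma 6 to the densities $e^{sy-\Lambda(s)}f(y)$, with $\Phi=\Lambda'$. Condition (i) follows from (4), and (ii) follows from the convexity of $\Lambda$. Also $\mathrm{KL}(P_s\|P_{\bar s})\le C(s-\bar s)^2$, which gives (iii) with $\tau=\sqrt{p/n}$. For small $c_1$, the tilt $t(x)=s_\theta(x)$ is within the stated range, and the scale $\Lambda''(s_\theta(x))^{1/2}$ satisfies Assumption 3.

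For part (b), an average of at least three replications can be computed from the averages of disjoint blocks of sizes $l\in\{3,4,5\}$. If averages of two are allowed, add the size $l=2$. We may therefore give the method $n$ block averages, with sizes of its choice.

Let $f_l$ be the standardized density of a block average. It is log-concave. The density $f$ is bounded and unimodal, so its total variation is at most $C$. By convolution, $f_2$ is $C$-Lipschitz, and $f_l'$ is $C$-Lipschitz for $l=3,4,5$. In the latter case nonnegativity gives $(f_l')^2\le Cf_l$, so $\sqrt{f_l}$ is $C$-Lipschitz.

Let $u$ be the smaller tail probability of $f_l$ at a point. These Lipschitz bounds give $u\ge cf_2^2$ for $l=2$, and $u\ge cf_l^{3/2}$ for $l\ge3$. Thus $H^2\le C/u$ in the first case and $H^2\le Cu^{-2/3}$ in the second. Integrating gives $J_0(m)\le C\log m$ and $J_0(m)\le C$, respectively.

Apply Lemma 5 with $\lambda=0$ and $m=n/p$ to the translates of the block averages. Conditions (i)–(iii) hold with $\Phi(s)=s$ and $\tau=c/\sqrt m$, or with $\tau=c/\sqrt{m\log m}$ if $l=2$ is allowed. The proof of Lemma 6 is unchanged when the method selects the block size, because that choice is fixed given the past. This gives both bounds. ∎
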